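\documentclass[12pt]{article}
\usepackage{mathptmx}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\zo}{\{0,1\}}
\newcommand{\an}{A^{=n}}
\newcommand{\cd}{\mathrm{CD}}
\newcommand{\cnd}{\mathrm{CND}}
\newcommand{\cn}{\mathrm{CN}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\prob}{\mathrm{Prob}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dens}{\mathrm{dens}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\N}{\mathcal{N}}

\begin{document}
\title{Optimal nondeterministic language compression\\ for all sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that, for every set $A$, each string $x\in A$ of length $n$ has a description of length $\log|\an|+O(\log n)$ from which a nondeterministic polynomial-time algorithm with oracle $\an$ recovers $x$. This is the bound that holds for enumerable sets when there is no time limit, and it is optimal up to the $O(\log n)$ term. The algorithm uses no randomness and no advice, and the proof uses no hardness assumption. The earlier bound for nondeterministic algorithms, due to Buhrman, Lee, and van Melkebeek, has the additive term $O((\sqrt{\log|\an|}+\log n)\log n)$. The main tool is a generator with polylogarithmic seed length whose nondeterministic reconstruction needs only $O(\log n)$ bits beyond the length of the seed and the output.
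\end{abstract}

\section{Introduction}

An element of a finite set can be named by its position in the set. Hence, if $A$ is computably enumerable, every $x\in\an$ has Kolmogorov complexity at most $\log|\an|+O(\log n)$, where $\an$ consists of the $n$-bit strings in $A$. The language compression problem asks whether names this short can also be interpreted in polynomial time, given an oracle for $A$. Following Sipser~\cite{Sip}, it is usually stated in terms of $\cd^{t,A}(x)$, the length of a shortest time-$t$ program with oracle $A$ that accepts $x$ and nothing else, or in terms of the nondeterministic analogue $\cnd^{t,A}(x)$.

Sipser obtained the bound $\log|\an|+O(\log n)$ for programs that receive a suitable advice string of polynomial length for free. Without advice, Buhrman, Fortnow, and Laplante~\cite{BFL} obtained $2\log|\an|+O(\log n)$. The factor $2$ is necessary for deterministic programs, by a result of Buhrman, Laplante, and Miltersen~\cite{BLM}, and it remains necessary for randomized programs~\cite{BLvM}.

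Two ways around this lower bound have been studied. Vinodchandran and Zimand~\cite{VZ} restrict the set and use a hardness assumption. They prove the bound $\log|\an|+O(\log n)$ for $A$ in PSPACE/poly, provided that some function in E requires space $2^{\Omega(n)}$ at all large lengths. They also show that the factor $2$ returns for sets computable in superpolynomial space. Buhrman, Lee, and van Melkebeek~\cite{BLvM} allow nondeterminism instead, and prove for every set that
\[
\cnd^{\poly,\an}(x)\le \log|\an|+O\bigl((\sqrt{\log|\an|}+\log n)\log n\bigr).
\]
This additive term can be of order $\sqrt n\log n$. They lower it to $O(\log^3 n)$ for programs that use both nondeterminism and randomness. See~\cite{GHLLO} for recent work on nondeterministic Kolmogorov complexity.

\subsubsection*{Our Contribution}

We show that nondeterminism alone gives the logarithmic precision of~\cite{VZ}, for all sets and unconditionally. Theorem~\ref{t:main} is a more general statement.

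\medskip
\noindent\emph{Main Result. There are a constant $c$ and a polynomial $p$ such that, for every set $A$, every $n\ge2$, and every $x\in\an$,
\[
\cnd^{p,\an}(x)\le\log|\an|+c\log n .
\]}

Neither $c$ nor $p$ depends on $A$, and the program can print $x$ as well as recognize it. The precision matters, for example, for the sets of density $1/\poly(n)$ studied by Goldberg and Sipser~\cite{GbS}. For them an additive term $\omega(\log n)$ gives no compression at all (see Section~\ref{s:eff}). The result concerns decompression: we do not claim that the description can be found efficiently from $x$. The constant $c$ and the degree of $p$ are large.

The proof has three parts. First we hash $A$ into buckets in polynomially many ways. If a bucket of $x$ is small, we name it and continue inside it. Otherwise, for most strings $r$ of a suitable length, $x$ belongs to a nondeterministically recognizable set $X_r$ that is about $2^{|r|}$ times smaller than $\an$. So a random $r$ can be included in the description at almost no net cost.

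We cannot simply use $r$ as Sipser's advice for $X_r$, because $X_r$ depends on $r$. In the second part we use $r$ as the seed of a generator computed from $x$. The sets $X_r$ give a test that breaks the generator, and we show that such a test yields a description of $x$ that is only $O(\log n)$ bits longer than the input of the test.

The generator needs hash functions with logarithmic entropy loss whose failure on $x$ has a short certificate. The extractors with such a small loss in~\cite{RRV,GUV} have, in general, too many seeds to check. In the third part we construct a family in which every dense set of seeds contains a certificate of polynomial size. It is based on point--line incidences over finite fields.

The use of a hybrid argument with a nondeterministic test comes from~\cite{BLvM}, which builds on Trevisan's extractor~\cite{Tre}. Other borrowed ideas are credited where they appear.

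\section{Preliminaries}

Logarithms are in base $2$, and $\lambda=\lceil\log n\rceil$. We write $[D]$ for $\{0,\dots,D-1\}$ and $\dens(W)$ for the density of a set $W$ in its ambient space. Expectations are over uniform distributions unless stated otherwise. We assume that $n$ is larger than an absolute constant, since shorter strings can be written in full.

We fix an efficient universal nondeterministic oracle machine $U$.

\begin{definition}[Nondeterministic complexities]
$\cn^{t,A}(x\mid z)$ is the least length of a program $p$ such that $U^A(p,z)$, stopped after $t$ steps, has an accepting path and prints $x$ on every accepting path. $\cnd^{t,A}(x)$ is the least length of a program $p$ such that $U^A(p,v)$ has an accepting path of at most $t(|v|)$ steps if and only if $v=x$.
\end{definition}

From now on the oracle $A$ is arbitrary and fixed. A \emph{circuit} is a nondeterministic circuit with $A$-gates, and its size counts its inputs. We say that $x$ \emph{has a description of length $\ell$ given $z$} if $\cn^{t,A}(x\mid 1^n,z)\le\ell$ with $t=\poly(n+|z|)$. All polynomials and hidden constants in Sections~2--5 are absolute. A constant number of descriptions can be chained, each given the results of the earlier ones, at a cost of $O(\log n)$ bits. The same term pays for a constant number of integer parameters bounded by $\poly(n)$.

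For $x\in\zo^n$ and $\xi\in\mathrm{GF}(2^e)$, let $f_x(\xi)=\sum_{i<n}x_i\xi^i$. If $x\ne x'$, then $f_x$ and $f_{x'}$ agree at fewer than $n$ points. The following devices are standard (see~\cite{BFL,BLvM}).

\begin{lemma}\label{l:basic}
\begin{itemize}
\item[(1)] (Census.) Given a list of $\poly(n)$ circuits, each with an input, the list of their answers has a description of length $O(\log n)$.
\item[(2)] (Fingerprints.) Given a circuit accepting $S\subseteq\zo^n$, every $x\in S$ has a description of length $2\log|S|+O(\log n)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (1), give the number of positive answers. The machine guesses that many entries with their witnesses. For (2), take $e=\lceil\log(n|S|)\rceil$ and a point $\xi$ that separates $f_x$ from all other $f_{x'}$ with $x'\in S$. Give $\xi$ and $f_x(\xi)$. The machine guesses a member of $S$ with this value.
\end{proof}

\subsubsection*{Pseudo-random objects and incidences}

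\begin{fact}[Alon, Goldreich, H\aa stad, and Peralta~\cite{AGHP}]\label{f:bias}
For all $e,m$ there is a map $g:\zo^e\to\zo^m$, computable in time $\poly(e,m)$, such that $|\E_y(-1)^{\langle v,g(y)\rangle}|\le\beta=2m2^{-e/2}$ for every nonzero $v\in\zo^m$.
\end{fact}

The letter $g$ always denotes such a map. Any bias $\beta=1/\poly(n)$ is available with $e=O(\log n)$ when $m\le\poly(n)$. If $f:\zo^m\to[0,1]$ has mean $\mu$ and $\bar f(z)=\E_y f(z\oplus g(y))$, then Parseval's identity gives
\begin{equation}\label{e:var}
\E_z(\bar f(z)-\mu)^2\le\beta^2\mu .
\end{equation}

Throughout the paper, $\epsilon=\lambda^{-4}$.

\begin{fact}[Extractors with short output~\cite{GUV,RRV}]\label{f:ext}
For $m\le\lambda^6$ there is a polynomial-time map $\Ext:\zo^n\times\zo^d\to\zo^m$ with $d=O(\log n)$ such that, for every $T:\zo^d\times\zo^m\to[0,1]$, at most $2^{m+\lambda}$ strings $x$ satisfy $\E_yT(y,\Ext(x,y))\ge\E T+\epsilon$.
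\end{fact}

This is the counting form of a strong extractor for min-entropy $m+\lambda$ and error $\epsilon/2$. To obtain one, apply the lossless condenser of~\cite{GUV}, which has seed length $O(\log n)$ and output length $O(m+\log n)$. Follow it by the strong extractor of~\cite{RRV} with entropy loss $2\log(1/\epsilon)+O(1)$, whose seed length is then $\poly(\log\log n)$.

For a set-valued map $\Gamma$, we write $\Gamma(X)=\bigcup_{x\in X}\Gamma(x)$.

\begin{fact}[Ta-Shma, Umans, and Zuckerman~\cite{TUZ}]\label{f:disp}
There is $L=\poly(n)$, $L\ge2$, with the following property. For $1\le b\le3n$, a polynomial-time algorithm maps $x\in\zo^n$ to a nonempty set $\Gamma_b(x)\subseteq\zo^b$ of size at most $L$, and $|X|\ge L2^b$ implies $\dens(\Gamma_b(X))>1/2$.
\end{fact}

This is a disperser with logarithmic seed length and entropy loss. Let $\Gamma^*_b(x)$ consist of all $w\oplus g(y)$ with $w\in\Gamma_b(x)$, where $\beta^2\le1/(20L)$. Then $|\Gamma_b^*(x)|\le L^*=\poly(n)$, and by~\eqref{e:var},
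\begin{equation}\label{e:cover}
|X|\ge L2^b\quad\text{implies}\quad\dens(\Gamma^*_b(X))\ge1-1/(10L).
\end{equation}

Finally, we need the incidence theorem of Bourgain, Katz, and Tao~\cite{BKT}, in the form given by Zuckerman~\cite{Zuc}. Explicit incidence bounds for non-prime fields appear in~\cite{Jon,Moh}.

\begin{fact}\label{f:inc}
There is a constant $\alpha\in(0,1/4]$ with the following property. Let $F=\mathrm{GF}(2^\ell)$ with $\ell$ prime, and let $K\le|F|^{1.9}$. Then at most $K$ points and at most $K$ lines in $F^2$ have $O(K^{3/2-\alpha})$ incidences.
\end{fact}

\section{Main result}

\begin{theorem}\label{t:main}
If a circuit $\N$ accepts the set $S\subseteq\zo^n$, then every $x\in S$ has a description of length $\log|S|+O(\log n)$ given $\N$.
\end{theorem}

The Main Result is the case in which $\N$ is a single oracle gate. The distinguishing program contains $n$, checks the length of its input, generates $x$, and compares the two strings.

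In this section we derive Theorem~\ref{t:main} from the next theorem, which is proved in Sections~\ref{s:gen} and~\ref{s:hash}.

\begin{theorem}\label{t:gen}
Let $s=\lambda^7$ and $1\le m\le3n$. There is a polynomial-time map $G:\zo^n\times\zo^s\to\zo^m$ with the following property. If a circuit $\N$ accepts $W\subseteq\zo^{s+m}$ and
\[
\prob_r[(r,G(x,r))\in W]\ge\dens(W)+1/4,
\]
then $x$ has a description of length $s+m+O(\log n)$ given $\N$.
\end{theorem}

\begin{corollary}\label{c:weak}
Theorem~\ref{t:main} holds with $O(\log^7n)$ in place of $O(\log n)$.
\end{corollary}

\begin{proof}
Take $m=\lceil\log|S|\rceil+1$ and $W=\{(r,G(x',r)):x'\in S,\ r\in\zo^s\}$.
\end{proof}

The remaining task is to avoid paying for the seed. Fix $\N$, $S$, and $x\in S$, and let $k=\lceil\log|S|\rceil$. By Lemma~\ref{l:basic}(2) we may assume $k\ge1$. For $1\le s\le k$, put
\[
b=b(s)=k-s+\lceil\log(20LL^*)\rceil .
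\]
The \emph{bucket} of $w\in\zo^b$ is $S_w=\{x'\in S:w\in\Gamma_b(x')\}$. We call $x$ \emph{$s$-light} if $|S_w|<L2^s$ for some $w\in\Gamma_b(x)$. The next lemma certifies large buckets in the manner of Goldwasser and Sipser~\cite{GwS}.

\begin{lemma}\label{l:heavy}
Suppose that $x$ is not $s$-light. Then there are sets $X_r\subseteq\zo^n$, for $r\in\zo^s$, such that
\[
\prob_r[\,x\in X_r\text{ and }|X_r|<L2^{b}\,]\ge4/5 .
\]
A circuit for $\{(r,x'):x'\in X_r\}$ is computable from $\N,k,s$ in polynomial time.
\end{lemma}

\begin{proof}
Let $W_r=\{w:r\in\Gamma^*_s(S_w)\}$ and $X_r=\{x':\Gamma_b(x')\subseteq W_r\}$. Membership in $X_r$ is certified by at most $L$ members of $S$, which gives the circuit.

By~\eqref{e:cover}, each $w\in\Gamma_b(x)$ is missing from $W_r$ with probability at most $1/(10L)$. So $x\in X_r$ with probability at least $9/10$.

Each member of $S$ accounts for at most $LL^*$ pairs $(w,r)$ with $w\in W_r$. Hence $\E_r|W_r|\le2^{k-s}LL^*\le2^b/20$, and $\dens(W_r)\le1/2$ with probability at least $9/10$. In that case $|X_r|<L2^b$ by Fact~\ref{f:disp}.
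\end{proof}

\begin{lemma}\label{l:small}
Theorem~\ref{t:main} holds when $k\le\lambda^8$.
\end{lemma}

\begin{proof}
The string $x$ is $k$-light. Let $s\ge1$ be least such that $x$ is $s$-light, let $b=b(s)$, and let $w\in\Gamma_b(x)$ satisfy $|S_w|<L2^s$. If $s=1$, we give $w$ and a fingerprint of $x$ in $S_w$, for a total of $k+O(\log n)$ bits.

If $s>1$, take the sets $X_r$ that Lemma~\ref{l:heavy} provides for $s-1$. Let $e=s+\lceil\log(2nL)\rceil$. Choose $\xi\in\mathrm{GF}(2^e)$ at random and let $r$ be its first $s-1$ bits. With probability at least $1/2$, the value $f_x(\xi)$ identifies $x$ within $S_w$. So we can fix $\xi$ for which this holds, $x\in X_r$, and $|X_r|\le2^{k-s}\poly(n)$. Consider
\[
Y=\{(w',f_{x'}(\xi)):x'\in X_r,\ w'\in\Gamma_b(x')\}.
\]
This set contains $(w,f_x(\xi))$ and has size at most $2^{k-s}\poly(n)$. A circuit for it is computable from $\N,k,s,\xi$.

The elements of $Y$ have length $n'=b+e$, and $\log n\le n'=O(\lambda^8)$. Apply Corollary~\ref{c:weak} at length $n'$. Since $\log^7n'=O(\log n)$, the pair $(w,f_x(\xi))$ has a description of length $k-s+O(\log n)$ given $\N$ and $\xi$. Adding $\xi$ brings the total to $k+O(\log n)$. Once it has the pair, the machine guesses the unique $x'\in S_w$ with $f_{x'}(\xi)=f_x(\xi)$.
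\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We may assume $k>\lambda^8$. Let $s=\lambda^7$ and $b=b(s)$.

If $x$ is $s$-light, we name a small bucket $S_w$ of $x$ with $k-s+O(\log n)$ bits. Lemma~\ref{l:small}, applied to $S_w$, describes $x$ with $s+O(\log n)$ further bits.

Otherwise, take the sets $X_r$ from Lemma~\ref{l:heavy}, put $m=b+\lceil\log(4L)\rceil$, and let
\[
W=\{(r,G(x',r)):r\in\zo^s,\ x'\in X_r\}.
\]
A circuit for $W$ is computable from $\N$ and $k$. We have $\dens(W)\le1/5+1/4$, whereas $(r,G(x,r))\in W$ with probability at least $4/5$. Theorem~\ref{t:gen} gives a description of length $s+m+O(\log n)=k+O(\log n)$.
\end{proof}

\section{A generator with logarithmic reconstruction overhead}\label{s:gen}

Let $D=2^{\lambda^2}$. A nonempty subset of $[D]^J$ is a \emph{$B$-tree} if, in the tree formed by the prefixes of its elements, every node of depth less than $J$ has exactly $B$ children. Whether a listed set contains a $B$-tree can be decided in polynomial time, working up from the leaves.

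The generator is assembled from the following hash family, which we construct in Section~\ref{s:hash}.

\begin{theorem}\label{t:hash}
There are a constant $B\ge2$, integers $J,d=O(\log n)$, and for each $1\le b\le3n$ a polynomial-time map
\[
H:\zo^n\times[D]^J\times\zo^d\to\zo^b
\]
with the following property. Let $Q\subseteq[D]^J$, and for $q\in Q$ let $T_q:\zo^d\times\zo^b\to[0,1]$ be arbitrary. Then there are at most $|Q|\,2^b\poly(n)$ strings $x$ for which the set
\[
\{q\in Q:\E_yT_q(y,H(x,q,y))\ge\E T_q+3\epsilon\}
\]
contains a $B$-tree.
\end{theorem}

We will need $Q$ to have polynomial size and a name hardly longer than a single seed $q$. The next lemma provides this. A \emph{box} is a product $I_1\times\dots\times I_J$ of dyadic intervals in $[D]$. There are fewer than $2D$ dyadic intervals, so a box is specified by $J\log D+J$ bits.

\begin{lemma}\label{l:box}
If $Z\subseteq[D]^J$ has density at least $1/n$, then there is a box $Q$ of size $\poly(n)$ such that $Z\cap Q$ contains a $B$-tree.
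\end{lemma}

\begin{proof}
Call an interval \emph{rich} for $Y\subseteq[D]$ if it contains at least $B$ points of $Y$. At least $(|Y|-B)/(2B)$ dyadic intervals are rich. This is trivial if $|Y|<B$. Otherwise, assign each point of $Y$ to the smallest rich dyadic interval containing it. A point assigned to $I$ lies in a half of $I$ that is not rich, so $I$ receives fewer than $2B$ points.

Put $Z_J=Z$. For $j=J,\dots,1$ we choose $I_j$ and define
\[
Z_{j-1}=\{v\in[D]^{j-1}:I_j\text{ is rich for }\{t:vt\in Z_j\}\}.
\]
Write $\mu_j=\dens(Z_j)$, and suppose $\mu_jD\ge2B$. Summed over all dyadic choices of $I_j$, the resulting densities $\mu_{j-1}$ add up to at least $(\mu_jD-B)/(2B)\ge\mu_jD/(4B)$. The sum of $\sqrt{|I|}$ over all dyadic intervals is at most $4D$. Hence some choice gives
\[
\mu_{j-1}\ge\mu_j\sqrt{|I_j|}\,/(16B).
\]
Inductively $\mu_j\ge(16B)^{-J}/n=1/\poly(n)$, so the condition $\mu_jD\ge2B$ holds at every step.

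Let $Q=I_1\times\dots\times I_J$. Then $1\ge\mu_0\ge(16B)^{-J}\sqrt{|Q|}/n$, which bounds $|Q|$. Since $\mu_0>0$, the empty sequence belongs to $Z_0$. Descending from it through $Z_1,\dots,Z_J$ gives the tree.
\end{proof}

The last step of the reconstruction uses a direct product generator (compare~\cite{Tre,Hir}). Take $g:\zo^{9\lambda}\to\zo^n$, which has bias at most $n^{-3}$. Let $1\le a\le4n$ and $\ell\ge9\lambda a$. For $\rho\in\zo^\ell$, let $y_1,\dots,y_a$ be its first $a$ blocks of $9\lambda$ bits, and put
\[
\DP(x,\rho)=(\langle x,g(y_1)\rangle,\dots,\langle x,g(y_a)\rangle)\in\zo^a .
\]
The \emph{$i$-th line} through $z\in\zo^\ell\times\zo^a$ consists of the $\poly(n)$ strings obtained from $z$ by varying $y_i$ and the $i$-th bit of the second component.

\begin{lemma}\label{l:dp}
Let $V\subseteq\zo^{\ell+a}$ satisfy $\prob_\rho[(\rho,\DP(x,\rho))\in V]\ge\dens(V)+1/2$. Then there are $z\notin V$ and $i$ such that $x$ has a description of length $O(\log n)$ given the membership table of $V$ on the $i$-th line through $z$.
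\end{lemma}

\begin{proof}
Consider the hybrids in which the first $i$ bits of the second component come from $\DP(x,\rho)$ and the others are uniform. For some $i$, passing from hybrid $i-1$ to hybrid $i$ raises the probability of $V$ by at least $1/(2a)$. By averaging, we can fix everything except $y_i$ and the $i$-th bit and keep this gap.

Let $\chi(y,0)$ and $\chi(y,1)$ be the values of the indicator of $V$ on the resulting line, and let $f(y)=\chi(y,0)-\chi(y,1)$. The gap says that
\begin{equation}\label{e:corr}
\E_y f(y)(-1)^{\langle x,g(y)\rangle}\ge1/a .
\end{equation}
In particular $f$ is not identically zero, so the line contains a point $z\notin V$.

Suppose that $K$ strings satisfy~\eqref{e:corr} in place of $x$. Summing over them and applying Cauchy--Schwarz gives $K^2/a^2\le K+K^2n^{-3}$, so $K\le2a^2$. Condition~\eqref{e:corr} can be checked from the table, and a fingerprint identifies $x$.
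\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gen}]
As in~\cite{RRV}, we split the output into blocks of decreasing lengths. Put $m_0=m$, $b_j=\lceil m_{j-1}/\lambda^2\rceil$, and $m_j=m_{j-1}-b_j$, stopping when $m_h=0$. Then $h=O(\lambda^3)$. The $j$-th block of $G(x,r)$ is
\[
w_j=H(x,q_j,y_j)\in\zo^{b_j},
\]
where the pairs $(q_j,y_j)$ are disjoint parts of $r$. They occupy $O(\lambda^6)$ bits. The rest of $r$, at least $\lambda^7/2$ bits, is padding. We order the input bits of $W$ as
\[
q_1,y_1,w_1,\ \dots,\ q_h,y_h,w_h,\ \text{padding},
\]
and we also write $W$ for the indicator function.

\medskip
\noindent\emph{Choosing a block and a box.}
Consider the hybrids in which $w_1,\dots,w_j$ are computed from $x$ and everything else is uniform. For some $j$, the step from hybrid $j-1$ to hybrid $j$ raises the probability of $W$ by at least $1/(4h)\ge20\epsilon$. Fix the string $v$ of all bits before $q_j$ so as to keep this gap. Let $b=b_j$, and let $\rho\in\zo^\ell$ denote all the bits after $w_j$. Define
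\[
\mu_q=\E_{y,w,\rho}W(v,q,y,w,\rho),\qquad
\nu_q=\E_{y,\rho}W(v,q,y,H(x,q,y),\rho).
\]
Then $\E_q(\nu_q-\mu_q)\ge20\epsilon$. Hence $Z=\{q:\nu_q\ge\mu_q+10\epsilon\}$ has density at least $10\epsilon\ge1/n$. Fix a box $Q$ for $Z$ as in Lemma~\ref{l:box}.

Choose $a=b+O(\log n)$, with $a\ge b$, so that the bound in Theorem~\ref{t:hash} is at most $2^a/10$. Since $b\le2m_j/\lambda^2+2$ and $\ell\ge m_j+\lambda^7/2$, we have $a\le4n$ and $\ell\ge9\lambda a$. We now build a set $V=V_0\cup V_1$ for Lemma~\ref{l:dp}.

\medskip
\noindent\emph{Thresholds.}
The decoder needs approximations to all $\mu_q$ with $q\in Q$, and there is no room to list them. It will estimate them, and round the estimates on a shifted grid as in~\cite{SZ}.

Let $\delta=\epsilon/(4|Q|)$. The $4|Q|$ grids $o\delta+\epsilon\mathbb Z$, for $0\le o<4|Q|$, partition $\delta\mathbb Z$. Each $\mu_q$ is within distance $\delta$ of at most three of them. So we can fix $o$ such that every $\mu_q$, $q\in Q$, is at distance more than $\delta$ from the grid $o\delta+\epsilon\mathbb Z$. Let $\sigma_q$ be $\mu_q$ rounded down to this grid, and let $\sigma=(\sigma_q)_{q\in Q}$. Thus $\mu_q-\epsilon<\sigma_q\le\mu_q$.

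For $z\in\zo^{\ell+a}$, let $z'$ be its first $b+\ell$ bits. Let $\sigma_q(z)$ be the number
\[
\E_{y,y'}W(v,q,y,z'\oplus g(y'))
\]
rounded down to the same grid. We take the bias so that $|Q|\beta^2/\delta^2\le1/10$, which needs only $O(\log n)$ bits for $y'$. By~\eqref{e:var}, Chebyshev's inequality, and a union bound,
\[
V_0=\{z:\sigma_q(z)\ne\sigma_q\text{ for some }q\in Q\}
\]
has density at most $1/10$.

\medskip
\noindent\emph{Candidates.}
For $\rho\in\zo^\ell$ and $q\in Q$, put
\[
T^\rho_q(y,w)=\E_{y'}W(v,q,y,w,\rho\oplus g(y')),
\]
where now $2|Q|\beta^2/\epsilon^2\le1/10$ and again $|y'|=O(\log n)$. Call $\rho$ \emph{typical} if, for all $q\in Q$,
\[
|\E T_q^\rho-\mu_q|\le\epsilon\quad\text{and}\quad|\E_yT_q^\rho(y,H(x,q,y))-\nu_q|\le\epsilon .
\]
By~\eqref{e:var}, at least $9/10$ of all $\rho$ are typical. Let $Y_\rho$ be the set of $x'$ for which
\[
\{q\in Q:\E_yT_q^\rho(y,H(x',q,y))\ge\sigma_q+5\epsilon\}
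\]
contains a $B$-tree.

Let $\rho$ be typical. For $x'=x$ the displayed set includes $Z\cap Q$, so $x\in Y_\rho$. Also $\sigma_q+5\epsilon\ge\E T_q^\rho+3\epsilon$, so $|Y_\rho|\le2^a/10$ by Theorem~\ref{t:hash}. It follows that
\[
V_1=\{(\rho,\DP(x',\rho)):\rho\in\zo^\ell,\ x'\in Y_\rho\}
\]
has density at most $2/10$, and contains $(\rho,\DP(x,\rho))$ with probability at least $9/10$.

The condition $x'\in Y_\rho$ depends monotonically on $\poly(n)$ values of $W$, so it is certified by witnesses for the positive ones. Therefore a circuit for $V_1$ is computable in polynomial time from $\N,v,Q,\sigma$ and the numerical parameters.

\medskip
\noindent\emph{The description.}
The set $V=V_0\cup V_1$ has density at most $3/10$, so Lemma~\ref{l:dp} gives $z\notin V$ and $i$. The description consists of $v$, the name of $Q$, the string $z$, and $O(\log n)$ further bits, which include $m,j,a,o,i$. The decoder has three stages.
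\begin{itemize}
\item[(1)] By a census, it obtains the $\poly(n)$ values of $W$ that determine all $\sigma_q(z)$. Since $z\notin V_0$, it now knows $\sigma$.
\item[(2)] It builds the circuit for $V_1$. By a second census, on queries to $W$ and $V_1$, it obtains the membership tables of $V_0$ and $V_1$ on the $i$-th line through $z$.
\item[(3)] It recovers $x$ by Lemma~\ref{l:dp}.
\end{itemize}
The length of the description is
\[
|v|+(J\log D+J)+(\ell+a)+O(\log n).
\]
Since $|v|+J\log D+d+b+\ell=s+m$, this is at most $s+m+O(\log n)$.
\end{proof}

\section{A hash family with short certificates}\label{s:hash}

It remains to prove Theorem~\ref{t:hash}. The construction is explicit. Its analysis uses Kolmogorov complexity $C(\cdot)$ with no time bound, relative to an arbitrary oracle on which the constants do not depend. We use symmetry of information (see~\cite{LV}): for $u,w$ of length $\poly(n)$,
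\[
C(u,w\mid z)=C(u\mid z)+C(w\mid u,z)\pm O(\lambda).
\]
Elements of $[D]$ are called \emph{symbols}. For each map below, the output length depends only on the input length.

\subsubsection*{Condensing with a constant number of symbols}

Zuckerman~\cite{Zuc} condenses a string by viewing it as an incident point--line pair and keeping one of the two. We use a version with $D$ possible outputs, any two of which form such a pair.

Let $\lambda^3\le|w|\le n^2$. Let $\ell$ be the least prime that is at least $|w|/3+1$, and let $F=\mathrm{GF}(2^\ell)$. We regard $[D]$ as a subset of $F$. Encode $w$ injectively as $(w_1,w_2,w_3)\in F^3$ with $w_1\ne0$, and define $w_4$ by $w_1w_4-w_2w_3=1$. For a symbol $t$, put
\[
\pi_t(w)=(w_1+tw_2,\ w_3+tw_4).
\]
By the prime number theorem, $\frac23|w|\le|\pi_t(w)|\le(\frac23+o(1))|w|$. Let $\theta=1/(3/2-\alpha)$, so that $2/3<\theta<1$.

\begin{lemma}\label{l:step}
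For every such $w$ and every $z$, all symbols $t$ with at most one exception satisfy
\[
C(\pi_t(w)\mid z)\ge\min\{\theta\,C(w\mid z),\ 0.9\,|\pi_t(w)|\}-O(\lambda^2).
\]
\end{lemma}

\begin{proof}
Let $t\ne t'$. The pair $(\pi_t(w),\pi_{t'}(w))$ determines $w$, and its determinant is $t'-t\ne0$. Associate with each nonzero $v\in F^2$ the line $\{u:\det(u,v)=t'-t\}$. Distinct vectors give distinct lines, and $\pi_t(w)$ lies on the line of $\pi_{t'}(w)$.

Suppose that both strings have complexity at most $h\le1.8\ell$ given $z$. Fewer than $2^{h+1}$ vectors have such complexity. By Fact~\ref{f:inc} they form $O(2^{h/\theta})$ incident pairs, and these can be enumerated from $z,t,t',h,|w|$. Hence $C(w\mid z)\le h/\theta+O(\lambda^2)$. So $t$ and $t'$ cannot both violate the inequality.
\end{proof}

We say that symbols are chosen \emph{$B$-randomly} if each is uniform in a set of $B$ distinct symbols, which may depend on the earlier choices. A random descent in a $B$-tree has this form. Let $\eta=1/400$.

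\begin{lemma}\label{l:const}
Let $\lambda^4\le|w|\le n^2$, let $z$ be any string, and choose symbols $B$-randomly.
\begin{itemize}
\item[(1)] For a constant $p$, let $\psi_p$ be the composition of $p$ maps $\pi_t$, each with a new symbol. With probability at least $1-p/B$,
\[
C(\psi_p(w)\mid z)\ge\min\{\theta^pC(w\mid z),\ 0.9\,|\psi_p(w)|\}-O(\lambda^2).
\]
\item[(2)] There are constants $p_0$ and $\kappa\in(0,1)$, and a polynomial-time map $\varphi$ that uses $p_0$ symbols, none of them depending on $B$, $w$, or $z$, such that $|\varphi(w)|\le|w|/16$ and, with probability at least $1-p_0/B$,
\[
C(\varphi(w)\mid z)\ge\min\{(1-\eta)C(w\mid z),\ \kappa|w|\}-O(\lambda^2).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(1) Each symbol is exceptional for its input with probability at most $1/B$. If none is, iterate Lemma~\ref{l:step}. The second term of the minimum is preserved because $\theta|w'|\ge|\pi_t(w')|$ at each step.

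(2) Let $\varphi(w)$ be the concatenation of $K=\lceil6\theta^{-p}\rceil$ copies of $\psi_p(w)$, each with new symbols; this is repeated extraction as in~\cite{WZ}. Since $\theta>2/3$, a large constant $p$ makes the length $K(2/3+o(1))^p|w|$ at most $|w|/16$. Put $p_0=pK$ and $\kappa=0.9(2/3)^p$.

With probability at least $1-p_0/B$, the inequality in (1) holds for every copy, with $z$ and the earlier copies as the condition. If the minimum is ever attained by its second term, then $C(\varphi(w)\mid z)\ge\kappa|w|-O(\lambda^2)$.

Otherwise, let $c_j$ be the complexity of $w$ given $z$ and the first $j$ copies. Each copy is computable from $w$ and $O(\lambda^2)$ bits. So symmetry of information gives $c_{j+1}\le(1-\theta^p)c_j+O(\lambda^2)$. Since $\exp(-6)<\eta$, we obtain $c_K\le\eta c_0+O(\lambda^2)$. Finally, $C(\varphi(w)\mid z)\ge c_0-c_K-O(\lambda)$.
\end{proof}

The next lemma adds a nearly random string to a longer one. It is a Kolmogorov complexity form of the expander step of Goldreich and Wigderson~\cite{GW}.

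\begin{lemma}\label{l:absorb}
Let $M\in\zo^m$ and $u\in\zo^e$, where $m,e\le n^2$, and let $M'=M\oplus g(u)$. If $C(u\mid M)\ge0.8e$, then
\[
m-C(M')\le\max\{0.2e,\ m-C(M)-0.6e\}+O(\lambda).
\]
\end{lemma}

\begin{proof}
Let $a'=m-C(M')$. Let $f$ be the indicator of the enumerable set $\{z\in\zo^m:C(z)\le m-a'\}$. Its mean satisfies $\mu\le2^{1-a'}$. Let $h$ be the least integer with $\bar f(M)\ge2^{-h}$. Given $M$, the string $u$ lies in an enumerable set of size at most $2^{e-h+1}$. Thus $h\le0.2e+O(\lambda)$.

If $2^{-h}\le2\mu$, then $a'\le h+2$, and we are done. Otherwise~\eqref{e:var} shows that the enumerable set $\{z:\bar f(z)\ge2^{-h}\}$, which contains $M$, has density at most $4\beta^2\mu2^{2h}$. As $\beta^2=4m^22^{-e}$, we get
\[
C(M)\le m-e-a'+2h+O(\lambda)\le m-0.6e-a'+O(\lambda).\qedhere
\]
\end{proof}

\subsubsection*{Condensing with a logarithmic number of symbols}

We now fill an $m$-bit string $M$ with information from $x$. Each round uses a constant number of symbols and lowers a bound $\Delta$ on the missing information by a constant factor. The map $\psi_p$ can supply a suitable $u$ only from a string of length $O(\Delta)$. We therefore keep registers of geometrically increasing lengths, through which information moves from $x$ down to that length. The simultaneous correction at all scales was suggested by the sorting network of Ajtai, Koml\'os, and Szemer\'edi~\cite{AKS}.

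\begin{lemma}\label{l:phi}
There are a constant $B\ge2$, an integer $J=O(\log n)$, and for each $m\le3n$ a polynomial-time map $\Phi:\zo^n\times[D]^J\to\zo^m$ with the following property. If $Y\subseteq\zo^m$ has density at most $2^{-\lambda^5}$, then there are fewer than $2^m$ strings $x$ for which $\{q:\Phi(x,q)\in Y\}$ contains a $B$-tree.
\end{lemma}

\begin{proof}
\emph{Constants.} Choose a constant $p$ so large that, whenever $\Delta\ge\lambda^4$, the output $u$ of $\psi_p$ on an input of length $4\lceil\Delta/\kappa\rceil$ satisfies
\begin{equation}\label{e:u}
(2/3)^p\Delta\le|u|\le\theta^p\Delta/4 .
\end{equation}
This is possible because $\theta>2/3$. Put $\gamma=(2/3)^p/2\le1/8$ and $B=(p+p_0)/\eta$.

\medskip
\noindent\emph{Construction.} After $\tau$ rounds, let $\Delta=3n(1-\gamma)^\tau$ and $s_i=4^i\lceil\Delta/\kappa\rceil$. The state consists of $M\in\zo^m$ and registers $R_i\in\zo^{s_i}$ for $i\ge1$. We let $R_0$ be the empty string. Whenever $s_i\ge n$, the register $R_i$ is by definition $x$ padded with zeros, so only $O(\log n)$ registers need to be stored. Initially $M=0^m$ and every $R_i$ with $i\ge1$ holds $x$.

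Primes denote values after the next round. The round reads $p+p_0$ symbols of $q$ and sets
\begin{align*}
u&=\psi_p(R_1),\\
M'&=M\oplus g(u),\\
R_i'&=(R_{i-1},\varphi(R_{i+1}),u)\qquad\text{for all $i\ge1$ with $s_i'<n$.}
\end{align*}
All applications of $\varphi$ in the round use the same $p_0$ symbols. The concatenation defining $R'_i$ has length at most $s_i/4+s_i/4+s_i/16\le s_i'$, and we pad it with zeros. The maps are applied only to strings of length $O(n)$.

We stop as soon as $\Delta<\lambda^4$ and output $\Phi(x,q)=M$. There are $O(\log n)$ rounds, so $J=O(\log n)$.

\medskip
\noindent\emph{The invariant.} We measure complexity relative to the oracle $Y$. Suppose that $C(x)\ge m$, and fix any $B$-tree. We will find a leaf $q$ with $\Phi(x,q)\notin Y$. This suffices, since fewer than $2^m$ strings have complexity below $m$.

After $\tau$ rounds, put
\[
e_i=C(M,R_i),\qquad a_i=\max\{0,\ m-(\tau+1)\lambda^3-e_i\}\qquad(i\ge0).
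\]
The term $(\tau+1)\lambda^3$ absorbs the additive errors $O(\lambda^2)$ made in each round. Note that $a_i=0$ if $R_i$ holds $x$. We descend in the tree while maintaining
\begin{equation}\label{e:inv}
a_0\le\Delta,\qquad\Psi:=\sum_{i\ge1}4^ia_i\le\Delta .
\end{equation}
This holds initially. Assume that it holds before a round, and choose the symbols of the round by a random descent.

\medskip
\noindent\emph{The registers.} Let $i\ge1$ and $s'_i<n$. From $(M',R'_i)$ and $O(\lambda)$ bits we can recover $M$, $R_{i-1}$, and $\varphi(R_{i+1})$. Hence
\[
e_i'\ge e_{i-1}+C(\varphi(R_{i+1})\mid M,R_{i-1})-O(\lambda).
\]
In particular, $a'_i\le a_{i-1}$ always. Also $C(R_{i+1}\mid M,R_{i-1})\ge e_{i+1}-e_{i-1}-O(\lambda)$. So by Lemma~\ref{l:const}(2), with probability at least $1-\eta$,
\[
e_i'\ge\min\{\eta e_{i-1}+(1-\eta)e_{i+1},\ e_{i-1}+\kappa s_{i+1}\}-O(\lambda^2).
\]
Since $\kappa s_{i+1}\ge\Delta\ge a_{i-1}$, this implies $a_i'\le\eta a_{i-1}+a_{i+1}$. Therefore
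\[
\E a_i'\le2\eta a_{i-1}+a_{i+1}.
\]
The same bound is trivial when $s'_i\ge n$. Summing over $i$,
\[
\E\Psi'\le8\eta(a_0+\Psi)+\Psi/4\le0.29\Delta .
\]
By Markov's inequality, $\Psi'\le\frac78\Delta\le\Delta'$ with probability at least $1/2$.

\medskip
\noindent\emph{The string $M$.} We always have $C(M')\ge C(M)-|u|-O(\lambda)$. So if $a_0<\Delta/2$, then $a'_0\le a_0+|u|\le\frac34\Delta\le\Delta'$.

Now let $a_0\ge\Delta/2$. Since $a_1\le\Delta/4$, we have $C(R_1\mid M)\ge\Delta/4-O(\lambda)$. By Lemma~\ref{l:const}(1) and~\eqref{e:u}, with probability at least $1-\eta$,
\[
C(u\mid M)\ge0.9|u|-O(\lambda^2)\ge0.8|u| .
\]
Lemma~\ref{l:absorb} and~\eqref{e:u} then give
\[
a_0'\le\max\{0.2|u|,\ a_0-0.6|u|\}\le\Delta-0.6|u|\le\Delta' .
\]

In either case, both parts of~\eqref{e:inv} are preserved with probability at least $1/2-\eta>0$. So some descent preserves them in every round. At its leaf, $C(M)\ge m-O(\lambda^4)$. Every member of $Y$ has complexity at most $m-\lambda^5+O(\lambda)$, and hence $M\notin Y$.
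\end{proof}

\subsubsection*{Removing the polylogarithmic loss}

\begin{proof}[Proof of Theorem~\ref{t:hash}]
Take $B$ and $J$ from Lemma~\ref{l:phi}, and let $P=\lambda^5$. If $b\le6P$, let $H(x,q,y)=\Ext(x,y)$. Fact~\ref{f:ext} and a union bound over $Q$ give the result.

Let $b>6P$. We combine the constructions of~\cite{GW} and~\cite{WZ}. Take $\Phi$ with $m=b$, and write $\Phi(x,q)=(u_1,u_2)$ with $|u_2|=6P$. Let $\Ext_1$ and $\Ext_2$ be the maps from Fact~\ref{f:ext} with output lengths $3P$ and $6P$; inputs of $\Ext_1$ are padded to length $n$. For $y=(y_1,y_2)$, put
\[
H(x,q,y)=\bigl(u_1\oplus g(\Ext_1(u_2,y_1)),\ \Ext_2(x,y_2)\bigr).
\]
Write $T_q(y_1,y_2,w_1,w_2)$ according to this splitting, and define
\[
T'_q(y_1,w_1)=\E_{y_2,w_2}T_q(y_1,y_2,w_1,w_2),\qquad
T''_q(u_1)=\E_{y_1,v}T'_q(y_1,u_1\oplus g(v)).
\]
If $\E_yT_q(y,H(x,q,y))\ge\E T_q+3\epsilon$, then at least one of the following holds.
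\begin{itemize}
\item[(a)] $T''_q(u_1)\ge\E T_q+\epsilon$.
\item[(b)] $\E_{y_1}T'_q(y_1,u_1\oplus g(\Ext_1(u_2,y_1)))\ge T''_q(u_1)+\epsilon$.
\item[(c)] $\E_{y_2}T_q(y_1,y_2,w_1,\Ext_2(x,y_2))\ge T'_q(y_1,w_1)+\epsilon$ for some $y_1,w_1$.
\end{itemize}
Fix $q$. By~\eqref{e:var}, condition (a) holds for at most a $2^{-3P}\poly(n)$ fraction of all $u_1$. By Fact~\ref{f:ext}, for each $u_1$, condition (b) holds for at most a $2^{\lambda-3P}$ fraction of all $u_2$. Let $Y$ be the set of pairs $(u_1,u_2)$ that satisfy (a) or (b) for some $q\in Q$. Since $|Q|\le D^J\le2^P$, we have $\dens(Y)\le2^{-P}$.

By Fact~\ref{f:ext} again, the number of $x$ that satisfy (c) for some $q\in Q$ is at most
\[
|Q|\cdot2^{|y_1|}\cdot2^{b-6P}\cdot2^{6P+\lambda}=|Q|\,2^b\poly(n).
\]
Every other string $x$ counted in the theorem has $\Phi(x,q)\in Y$ for all $q$ in some $B$-tree. By Lemma~\ref{l:phi}, there are fewer than $2^b$ of these.
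\end{proof}

This completes the proofs of Theorems~\ref{t:gen} and~\ref{t:main}.

\section{Compression of efficient languages}\label{s:eff}

Goldberg and Sipser~\cite{GbS} save a logarithmic number of bits on sets in P of small inverse-polynomial density, using probabilistic algorithms. Vinodchandran and Zimand~\cite{VZ} make both compression and decompression deterministic under their hardness assumption. With nondeterministic decompression, and no bound on the time for compression, such savings are possible unconditionally and for all of NP.

\begin{corollary}
There is a constant $c$ with the following property. For every $A\in\mathrm{NP}$ there is a polynomial $p$ such that, for all sufficiently large $n$ and all $x\in\an$,
\[
\cn^{p(n)}(x)\le\log|\an|+c\log n,
\]
with no oracle. In particular, if $|\an|\le2^n/n^a$, then $\cn^{p(n)}(x)\le n-(a-c)\log n$.
\end{corollary}

\begin{proof}
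An oracle-free circuit for $\an$ is computable in polynomial time from $1^n$ and a verifier for $A$. Apply Theorem~\ref{t:main}.
\end{proof}

\noindent\textbf{Remark.} Each bit of the string printed by a nondeterministic description can be found with one query to an NP oracle. So, for every set $A$, the descriptions of length $\log|\an|+O(\log n)$ can also be decoded in deterministic polynomial time with nonadaptive queries to an $\mathrm{NP}^A$ oracle.

\end{document}
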